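\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\A{\mathbf A}
\def\M{\mathbf M}
\def\P{\mathbf P}
\def\Q{\mathbf Q}
\def\T{\mathbf T}
\def\e{\mathbf e}
\def\f{\mathbf f}
\def\s{\mathbf s}
\def\v{\mathbf v}
\def\w{\mathbf w}
\def\z{\mathbf z}
\def\RR{\mathbb R}
\def\supp{\mathcal S}
\def\eff{\mathrm{eff}}
\def\glo{\underline{g}}
\def\gup{\overline{g}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Exchange Condition\\ for the Exact D-Optimal Design Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The search for a D-optimal exact design becomes easier once the candidate points that cannot support it have been discarded. Harman and Rosa proved two tests for recognizing such points, the augmentation condition and the stronger exchange condition. We give a short proof of their theorem in full generality. In suitable orthonormal coordinates, exchanging one trial alters only two diagonal entries of the standardized information matrix. A Schur complement then reduces optimality to a scalar inequality, and the arithmetic--geometric mean inequality finishes the argument. This replaces the rank-two update formula, the trace bound and the Cauchy--Binet bound of the original proof. The same scalar inequality gives a sharper test with one constant fewer. It also shows, without any rate for rounding, that optimal exact designs of large size are supported on the maximum-variance set.
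\end{abstract}

\noindent\textbf{Keywords:} D-optimal design; Exact design; Candidate-set reduction; Schur complement

\section{Introduction}

\subsection{Optimal design of experiments}

Suppose that an experimenter must distribute $n$ trials among $N$ candidate points, with repetitions allowed. The candidate with index $i\in[N]:=\{1,\ldots,N\}$ is described by a known regressor $\f_i\in\RR^m$, where $m\ge2$. An approximate design is a probability vector $\w=(w_1,\ldots,w_N)^\top$. It is an exact design of size $n$ if all the numbers $nw_i$ are integers. We write $\Xi_\infty$ and $\Xi_n$ for the two classes of designs. The support, the information matrix and the D-criterion are
\[
 \supp(\w):=\{i:w_i>0\},\qquad
 \M(\w):=\sum_{i=1}^N w_i\f_i\f_i^\top,\qquad
 \Phi(\M):=(\det\M)^{1/m}.
\]
See \citet{Fedorov} or \citet{Pukelsheim} for the statistical background. Our notation follows \citet{HR}.

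A design is nonsingular if its information matrix is, and we assume that $\Xi_n$ contains such a design. An optimal size-$n$ design $\w_n^*$ maximizes $\Phi(\M(\w))$ over $\Xi_n$, and an optimal approximate design $\w_\infty^*$ maximizes it over $\Xi_\infty$. The matrix $\M_*:=\M(\w^*_\infty)$ is positive definite and does not depend on the choice of $\w^*_\infty$. It determines the standardized regressors, the variance function and the efficiency:
\[
 \s_i:=\M_*^{-1/2}\f_i,\qquad v_i^*:=\|\s_i\|^2,\qquad
 \eff_\infty(\w):=\frac{\Phi(\M(\w))}{\Phi(\M_*)}.
\]
From design theory we need only the following part of the theorem of \citet{KW}.

\begin{proposition}[Equivalence theorem]\label{prop:eq}
A nonsingular $\w\in\Xi_\infty$ is an optimal approximate design exactly when $\max_i\f_i^\top\M^{-1}(\w)\f_i=m$. In particular, $\max_i v_i^*=m$.
\end{proposition}

The set $\tilde\supp_\infty:=\{i:v_i^*=m\}$ is called the maximum-variance set. Let $\supp_n^*$ be the union of the supports of all optimal size-$n$ designs. Candidates outside $\supp^*_n$ are redundant. The problem is to detect them using only $\M_*$ and some known, possibly suboptimal, design $\w_n^+\in\Xi_n$.

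\subsection{Outline of the paper}

For approximate designs, removal rules go back to \citet{Harman03}, \citet{Pronzato03} and \citet{HP}. The last of these papers bounds the spectrum of an unknown standardized information matrix from two scalar constraints. \citet{HR} obtained rules for exact designs. Their main result is Theorem~\ref{thm:2} below, which contains their simpler Theorem~\ref{thm:1}. We keep their numbering of both theorems.

Their proof, the only earlier one that we know of, passes to the inverse information matrix and expands the effect of an exchange by the rank-two determinant update formula. This produces a trace and a Gram determinant. One lemma bounds the trace from below, a second bounds the Gram determinant from above by the Cauchy--Binet formula, and a third controls the eigenvalues that appear in these bounds.

We diagonalize the exchange first and then apply Schur's determinant formula. The off-diagonal entry of the resulting $2\times2$ matrix cancels, so neither the trace nor the Gram determinant has to be estimated. This step is the contribution of the paper. The starting inequalities \eqref{eq:dt} and \eqref{eq:exchange} are those of Harman and Rosa. We also keep two elementary computations from their work, which explain the quantities in the statement: the eigenvalues in Lemma~\ref{lem:diag} occur in the proof of their Lemma~2, and Lemma~\ref{lem:means} is the scalar core of their Lemma~4. Both are proved here. Related eigenvalue bounds from the trace and determinant were studied by \citet{MV}.

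Section~\ref{sec:cond} proves the two theorems and draws two corollaries. Section~\ref{sec:ex} shows that the sharpened test can remove additional candidates, and Section~\ref{sec:concl} concludes. The proofs of the lemmas and corollaries, and a list of symbols, are in the appendices.

\section{Conditions for optimal support}\label{sec:cond}

Fix $\ell\in\supp_n^*$, an optimal size-$n$ design $\w_n^*$ with a trial at candidate $\ell$, and a nonsingular $\w_n^+\in\Xi_n$. We work with the positive definite matrix
\[
 \A:=\M_*^{-1/2}\M(\w_n^*)\M_*^{-1/2}.
\]

\subsection{Augmentation condition}

The matrix $\A$ is the average of $\s_j\s_j^\top$ over the $n$ trials of $\w_n^*$. One of these terms has trace $v_\ell^*$, and each of the others has trace at most $m$ by Proposition~\ref{prop:eq}. Also, $\w_n^*$ is at least as good as $\w_n^+$. Hence
\begin{equation}\label{eq:dt}
 \det\A\ \ge\ d_+:=\eff_\infty^m(\w_n^+),\qquad
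 \tr\A\ \le\ t_\ell:=\frac{(n-1)m+v_\ell^*}{n}.
\end{equation}
The arithmetic--geometric mean (AM--GM) inequality gives $(\det\A)^{1/m}\le\tr(\A)/m$, so
\begin{equation}\label{eq:aug}
 d_+^{1/m}\le t_\ell/m .
\end{equation}
As Harman and Rosa observe, solving \eqref{eq:aug} for $v_\ell^*$ gives their first theorem. (For a singular $\w_n^+$, its right-hand side is negative and there is nothing to prove.)

\begin{theorem}[Harman and Rosa]\label{thm:1}
For all $\ell\in\supp_n^*$ and $\w_n^+\in\Xi_n$,
\[
 v_\ell^*\ge mn\left(\eff_\infty(\w_n^+)-\frac{n-1}{n}\right).
\]
\end{theorem}

\subsection{Exchange condition}

Fix any $i\in[N]$. Moving one trial of $\w_n^*$ from candidate $\ell$ to candidate $i$ produces another design in $\Xi_n$, so
\begin{equation}\label{eq:exchange}
 \det\Bigl(\A+\frac1n\bigl(\s_i\s_i^\top-\s_\ell\s_\ell^\top\bigr)\Bigr)\le\det\A .
\end{equation}

\subsubsection{Reduction to two coordinates}

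The exchange condition is stated in terms of the discrepancy
\[
 \Delta(\v,\z):=\tfrac12\bigl(\|\v+\z\|\,\|\v-\z\|+\|\v\|^2-\|\z\|^2\bigr),\qquad \v,\z\in\RR^m .
\]

\begin{lemma}\label{lem:diag}
For any $\v,\z\in\RR^m$, the numbers $\alpha=\Delta(\v,\z)$ and $\beta=\Delta(\z,\v)$ are nonnegative and satisfy
\[
 \alpha-\beta=\|\v\|^2-\|\z\|^2,\qquad \alpha\beta=\|\v\|^2\|\z\|^2-(\v^\top\z)^2 .
\]
In a suitable orthonormal basis, $\v\v^\top-\z\z^\top=\diag(\alpha,-\beta,0,\ldots,0)$.
\end{lemma}

Take $\v=\s_i$ and $\z=\s_\ell$, and pass to this basis; traces and determinants are unchanged. Partition $\A$ with a $2\times2$ leading block $\P$, and form the Schur complement of the other diagonal block:
\[
 \A=\begin{pmatrix}\P&\Q\\ \Q^\top&\T\end{pmatrix},\qquad
 \P-\Q\T^{-1}\Q^\top=:\begin{pmatrix}p_1&c\\ c&p_2\end{pmatrix}.
\]
Since $\A$ is positive definite, so are $\T$ and the Schur complement. Schur's formula says that a block matrix of this form with $\T$ nonsingular has determinant $\det\T\cdot\det(\P-\Q\T^{-1}\Q^\top)$. For these two facts, see \citet[Theorem~7.7.7 and Section~0.8.5]{HJ}. If $m=2$, the blocks $\Q$ and $\T$ are empty, the complement is $\A$ itself, and we put $\det\T=1$, $\tr\T=0$.

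The exchange adds $\diag(\alpha,-\beta)/n$ to $\P$ and leaves $\Q$ and $\T$ alone. After division by $\det\T$, inequality \eqref{eq:exchange} therefore reads
\[
 \Bigl(p_1+\frac\alpha n\Bigr)\Bigl(p_2-\frac\beta n\Bigr)-c^2\le p_1p_2-c^2 .
\]
The term $c^2$ cancels, and what remains is
\begin{equation}\label{eq:key}
 \frac{\alpha}{p_1}-\frac{\beta}{p_2}\le\frac{\alpha\beta}{n\,p_1p_2}.
\end{equation}

Let $p_3,\ldots,p_m$ be the eigenvalues of $\T$. All of $p_1,\ldots,p_m$ are positive, and they inherit the bounds \eqref{eq:dt}:
\begin{equation}\label{eq:p}
\begin{aligned}
 p_1\cdots p_m&\ge(p_1p_2-c^2)\det\T=\det\A\ge d_+,\\
 p_1+\cdots+p_m&\le\tr\P+\tr\T=\tr\A\le t_\ell .
\end{aligned}
\end{equation}
The second line uses that $\Q\T^{-1}\Q^\top$ is positive semidefinite.

\subsubsection{Bounds on geometric means}

We now recall the constants of the theorem. Let $d,t>0$ satisfy $d^{1/m}\le t/m$. For $1\le k<m$, put
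\[
 R_{k,t}(g):=\left[g^k\Bigl(\frac{t-kg}{m-k}\Bigr)^{m-k}\right]^{1/m},\qquad 0\le g\le t/k .
\]
This continuous function vanishes at both endpoints, and its logarithmic derivative is $k(t-mg)/[mg(t-kg)]$. Thus it increases strictly up to its maximum $R_{k,t}(t/m)=t/m$ and then decreases strictly. The set on which $R_{k,t}\ge d^{1/m}$ is therefore an interval
\[
 \bigl[\,\glo(k,t,d),\ \gup(k,t,d)\,\bigr]\subset(0,t/k),
\]
whose endpoints are the solutions of $R_{k,t}(g)=d^{1/m}$ in $[0,t/m]$ and in $[t/m,t/k]$, respectively. For $k=m$, set $\glo(m,t,d):=d^{1/m}$ and $\gup(m,t,d):=t/m$.

\begin{lemma}\label{lem:means}
If $m$ positive numbers have product at least $d$ and sum at most $t$, then the geometric mean of any $k$ of them, $k\in[m]$, lies in $[\glo(k,t,d),\gup(k,t,d)]$.
\end{lemma}

Write $\glo_k:=\glo(k,t_\ell,d_+)$ and $\gup_k:=\gup(k,t_\ell,d_+)$; these are defined because of \eqref{eq:aug}. By \eqref{eq:p} and Lemma~\ref{lem:means},
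\begin{equation}\label{eq:three}
 p_1\le\gup_1,\qquad p_2\ge\glo_1,\qquad p_1p_2\ge\glo_2^{\,2}.
\end{equation}
Since $\alpha,\beta\ge0$, we can insert these bounds into \eqref{eq:key}:
\[
 \frac{\alpha}{\gup_1}-\frac{\beta}{\glo_1}
 \ \le\ \frac{\alpha}{p_1}-\frac{\beta}{p_2}
 \ \le\ \frac{\alpha\beta}{n\,p_1p_2}
 \ \le\ \frac{\alpha\beta}{n\,\glo_2^{\,2}} .
\]
Together with \eqref{eq:aug} and the formula for $\alpha\beta$ in Lemma~\ref{lem:diag}, this proves the main theorem.

\begin{theorem}[Harman and Rosa]\label{thm:2}
Suppose that $\ell\in\supp_n^*$ and that $\w_n^+\in\Xi_n$ is nonsingular, and define $d_+$ and $t_\ell$ by \eqref{eq:dt}. Then $d_+^{1/m}\le t_\ell/m$, and every $i\in[N]$ satisfies
\begin{equation}\label{eq:main}
 \frac{\Delta(\s_i,\s_\ell)}{\gup(1,t_\ell,d_+)}-\frac{\Delta(\s_\ell,\s_i)}{\glo(1,t_\ell,d_+)}
 \le\frac{\|\s_i\|^2\|\s_\ell\|^2-(\s_i^\top\s_\ell)^2}{n\,\glo^2(2,t_\ell,d_+)} .
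\end{equation}
\end{theorem}

No step excluded collinear or zero regressors, the case $m=2$, or an exchange that leads to a singular design.

Inequality \eqref{eq:key} has two further consequences, which are not needed for the theorem. First, clearing its denominators before inserting the bounds makes the constant $\glo_2$ unnecessary and improves the test.

\begin{corollary}\label{cor:sharp}
Under the assumptions of Theorem~\ref{thm:2}, every $i\in[N]$ satisfies
\begin{equation}\label{eq:sharp}
 \frac{\Delta(\s_i,\s_\ell)}{\gup_1}-\frac{\Delta(\s_\ell,\s_i)}{\glo_1}
 \le\frac{\|\s_i\|^2\|\s_\ell\|^2-(\s_i^\top\s_\ell)^2}{n\,\glo_1\gup_1}.
\end{equation}
Moreover, $\glo_1\gup_1\ge\glo_2^{\,2}$, with strict inequality if $m\ge3$ and $d_+^{1/m}<t_\ell/m$.
\end{corollary}

Second, \eqref{eq:key} gives the large-sample result of \citet[Corollary~1]{HR}. They deduce it from Theorem~\ref{thm:1} and the rounding bound $\eff_\infty(\w_n^+)\ge1-O(n^{-2})$ of \citet[Theorem~12.10]{Pukelsheim}. Our proof needs only $\eff_\infty(\w_n^+)\to1$.

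\begin{corollary}[Harman and Rosa]\label{cor:limit}
For all sufficiently large $n$, we have $\supp_n^*\subseteq\tilde\supp_\infty$.
\end{corollary}

\section{Numerical example}\label{sec:ex}

The following comparison of \eqref{eq:main} and \eqref{eq:sharp} can be checked by hand. Let $m=n=3$, let $\e_1,\e_2,\e_3$ be the standard basis, and take the five regressors
\[
 \f_j=\sqrt3\,\e_j\ \ (j=1,2,3),\qquad
 \f_4=\sqrt{20/27}\,\e_1+\sqrt{7/27}\,\e_2,\qquad \f_5=\e_3 .
\]
By Proposition~\ref{prop:eq}, the uniform design on $\{1,2,3\}$ is optimal. Thus $\M_*$ is the identity and $\s_j=\f_j$. Let $\w_3^+$ be the deliberately suboptimal uniform design on $\{1,2,5\}$, and test $\ell=4$. Then $d_+=1/3$ and $t_4=7/3$, so \eqref{eq:aug} holds. Substitution into $R_{k,t_4}$ confirms that
\[
 \glo_1=1/3,\qquad\gup_1=4/3,\qquad\glo_2=1/2 .
\]

For $i=1$ we have $\alpha-\beta=2$ and $\alpha\beta=7/9$, so $\alpha=7/3$ and $\beta=1/3$. The common left-hand side of the two tests is $3/4$. The right-hand side is $28/27$ in \eqref{eq:main}, but only $7/12$ in \eqref{eq:sharp}. Hence Corollary~\ref{cor:sharp} removes candidate~4.

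Theorem~\ref{thm:2} does not remove it for any $i$. For $i=2,3$ we still have $\alpha-\beta=2$, while $\alpha\beta$, and hence $\beta$, is larger than for $i=1$. So the left-hand side $3/2-9\beta/4$ is smaller and the right-hand side is larger. For $i=4,5$ we have $\alpha=\beta$, and the left-hand side is nonpositive.

\section{Conclusions}\label{sec:concl}

The exchange condition rests on the scalar inequality \eqref{eq:key}, which is equivalent to the exchange not being an improvement. Its unknowns $p_1$ and $p_2$ need not be eigenvalues of $\A$, but they obey the same constraints on sums and products, and the theorem requires nothing more.

These two numbers also have a statistical meaning. They are the diagonal entries of the information matrix for the two coordinates affected by the exchange, when the other $m-2$ coordinates are treated as nuisance parameters. The exchange adds $\alpha/n$ to one entry and takes $\beta/n$ from the other, and at an optimal design their product cannot grow.

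An implementation of the original test can adopt \eqref{eq:sharp} by replacing $\glo_2^{\,2}$ with $\glo_1\gup_1$, and it will then remove at least the same candidates. We have not measured the gain on large problems.

\appendix

\section{Proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:diag}}

\begin{proof}
The formula for $\alpha-\beta$ is immediate. The one for $\alpha\beta$ follows from
\[
 4\alpha\beta=\|\v+\z\|^2\|\v-\z\|^2-(\|\v\|^2-\|\z\|^2)^2
 =4\|\v\|^2\|\z\|^2-4(\v^\top\z)^2 .
\]
Both $\alpha+\beta=\|\v+\z\|\,\|\v-\z\|$ and $\alpha\beta$ are nonnegative, so $\alpha,\beta\ge0$.

Choose a two-dimensional subspace containing $\v$ and $\z$. The symmetric matrix $\v\v^\top-\z\z^\top$ vanishes on its orthogonal complement. In orthonormal coordinates on the subspace, it equals $[\v\,|\,\z]\diag(1,-1)[\v\,|\,\z]^\top$. This $2\times2$ matrix has trace $\alpha-\beta$ and determinant $-(\det[\v\,|\,\z])^2=-\alpha\beta$, so its eigenvalues are $\alpha$ and $-\beta$.
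\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:means}}

\begin{proof}
For $k=m$, the claim is AM--GM. Let $k<m$, and let $g$ be the geometric mean of the chosen numbers. Their sum is at least $kg$, so the other $m-k$ numbers have sum at most $t-kg$. In particular, $g<t/k$. AM--GM for these other numbers gives
\[
 d\le g^k\Bigl(\frac{t-kg}{m-k}\Bigr)^{m-k},
\]
that is, $R_{k,t}(g)\ge d^{1/m}$.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:sharp}}

\begin{proof}
By \eqref{eq:three} and \eqref{eq:key},
\[
 \alpha\glo_1-\beta\gup_1\le\alpha p_2-\beta p_1\le\alpha\beta/n .
\]
Division by $\glo_1\gup_1$ gives \eqref{eq:sharp}.

To compare the constants, put $h:=(t_\ell-\glo_1)/(m-1)$. The $m$ positive numbers $\glo_1,h,\ldots,h$ have sum $t_\ell$ and product $d_+$. Lemma~\ref{lem:means} gives $\glo_2^{\,2}\le\glo_1h$ and $h\le\gup_1$, so $\glo_2^{\,2}\le\glo_1\gup_1$. If $m\ge3$ and $d_+^{1/m}<t_\ell/m$, then $\glo_1<h$, and the $m-1$ numbers left after deleting one copy of $h$ are not all equal. Strict AM--GM for them gives $R_{1,t_\ell}(h)>d_+^{1/m}$, whence $h<\gup_1$.
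\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:limit}}

\begin{proof}
Choose $\w_n^+\in\Xi_n$ with $\w_n^+\to\w_\infty^*$. These designs are eventually nonsingular, and $d_+\to1$. The continuous function $R_{1,m}$ on $[0,m]$ attains its maximum, $1$, only at $g=1$. Hence $\glo(1,m,d_+)$ and $\gup(1,m,d_+)$ both tend to $1$.

Suppose that $\ell\in\supp_n^*$ for infinitely many $n$, and take $i$ with $v_i^*=m$. The numbers $\alpha$ and $\beta$ do not depend on $n$. Since $t_\ell\le m$, the bounds \eqref{eq:p} and Lemma~\ref{lem:means} with $t=m$ show that $p_1,p_2\to1$ along these $n$. In the limit, \eqref{eq:key} becomes $m-v_\ell^*=\alpha-\beta\le0$, so $\ell\in\tilde\supp_\infty$. Thus each of the finitely many indices outside $\tilde\supp_\infty$ belongs to $\supp_n^*$ for only finitely many $n$.
\end{proof}

\section{Notation}

\begin{tabular}{@{}ll@{}}
$N$, $m$, $n$ & Numbers of candidates, parameters and trials\\
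$\w_n^*$, $\w_n^+$ & An optimal and a known design of size $n$\\
$\M_*$ & Common information matrix of the optimal approximate designs\\
$\s_i$, $v_i^*$ & The vector $\M_*^{-1/2}\f_i$ and its squared Euclidean norm\\
$\supp_n^*$ & Indices used by at least one optimal size-$n$ design\\
$\tilde\supp_\infty$ & Indices with $v_i^*=m$\\
$\A$ & Standardized information matrix of $\w_n^*$\\
$d_+$, $t_\ell$ & Bounds on $\det\A$ and $\tr\A$; see \eqref{eq:dt}\\
$\alpha$, $\beta$ & The discrepancies $\Delta(\s_i,\s_\ell)$ and $\Delta(\s_\ell,\s_i)$\\
$p_1$, $p_2$ & Diagonal entries of the Schur complement\\
$\glo_k$, $\gup_k$ & The constants $\glo(k,t_\ell,d_+)$ and $\gup(k,t_\ell,d_+)$
\end{tabular}

\end{document}
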